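\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{algo}[theorem]{Algorithm}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Xs}{X_\star}
\newcommand{\fs}{f_\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Broximal Gradient Descent in General Norms:\\ Optimal Rates without Problem Constants}
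\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the last iterate of Broximal Gradient Descent can converge when one prescribed sequence of radii must serve all smooth convex problems, in all finite-dimensional norms and on all closed convex sets. For such radii, Richt\'arik and Qian proved $O(\log K/K)$ under a level-set distance bound and $O(K^{-1/3}\log K)$ without it, and asked whether the logarithm in the first rate is needed. It is not: the radii $a/(k+1)$ give $O(1/K)$ for every $a>0$, and no schedule guarantees a faster rate. Without the distance bound, the rate $K^{-1}e^{c\sqrt{\ln K}}$ is attainable for every $c>0$, whereas every schedule, monotone or not, misses it for some $c>0$. We also characterize all rates of every nonsummable schedule that decreases to zero. In particular, a nonincreasing schedule guarantees convergence in value exactly when $\sum r_k=\infty$ and $r_k=O(k^{-1/2})$. The constants in the upper bounds depend on the problem, including its dimension. The lower bounds hold for unconstrained sign descent in $\R^8$, with no ties in the oracle.
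\end{abstract}

\section{Introduction}\label{sec:intro}

Let $C$ be a closed convex set in an $n$-dimensional real normed space $(\E,\norm\cdot)$, and let $f$ be smooth and convex. This paper concerns the problem
\[
\min_{x\in C}f(x)
\]
and Broximal Gradient Descent, which takes the best feasible step of bounded length for the linearized objective.

\begin{algo}[BroxGD]\label{alg:brox}
Fix $x_0\in C$ and a \emph{schedule}, that is, a sequence of radii $r_k>0$. For $k\ge0$ choose
\begin{equation}\label{eq:update}
x_{k+1}\in\argmin_{u\in C:\ \norm{u-x_k}\le r_k}\ \ip{\nabla f(x_k)}{u-x_k}.
\end{equation}
\end{algo}

Normalized gradient descent, sign descent, and spectral descent are unconstrained instances of \eqref{eq:update}. Such methods are often run with step lengths chosen in advance and without any knowledge of $f$. We take this use literally: the schedule is fixed first, and it must then work on every problem and at every iteration. Write $\fs:=\inf_Cf$ and $\Delta_k:=f(x_k)-\fs$, and let $\Xs$ be the set of minimizers.

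\paragraph{The question.} Richt\'arik and Qian~\cite{RQ} prove three guarantees of this kind. First, $f(x_k)\to\fs$ if $\sum r_k=\infty$ and $\sum r_k^2<\infty$. Second, if $\Xs\ne\emptyset$, the radii $a(k+1)^{-2/3}$ give $\Delta_K=O(K^{-1/3}\log K)$; a known horizon removes the logarithm. Third, if the initial level set lies within bounded distance of $\Xs$, the radii $a\ln(k+2)/(k+1)$ give $\Delta_K=O(\log K/K)$. They leave two questions open. Is the logarithm in the third result unavoidable for radii that use no problem constant? And, without the distance bound, is there a true gap between general norms and the Euclidean rate $O(1/K)$?

\paragraph{Contributions.} We replace each of the three guarantees by a sharp one. Call a positive sequence $(\eps_K)$ a \emph{rate} of a schedule on a class of problems if $\Delta_K=O(\eps_K)$ for every problem in the class and every choice of outputs in \eqref{eq:update}. The hidden constant may depend on the run. Table~\ref{tab:results} compares the results with \cite{RQ}.
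\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item \emph{With the distance bound, the optimal rate is $1/K$.} Under the hypotheses of \cite[Theorem~3.9]{RQ}, the radii $a/(k+1)$ give $O(1/K)$ for any scale $a>0$. No schedule has a rate that is $o(1/K)$. This settles the first question.
\item \emph{Without it, the optimal rate is $K^{-1}e^{\Theta(\sqrt{\ln K})}$.} For each $c>0$ an explicit schedule has the rate $K^{-1}e^{c\sqrt{\ln K}}$ on all problems with a minimizer. For each schedule there is a $c>0$ for which this fails. So for prescribed radii on a fixed problem the gap in the second question exists. It is larger than every power of $\log K$ and smaller than every positive power of $K$.
\item \emph{All rates of a monotone schedule.} For both problem classes, we give a necessary and sufficient condition for $(\eps_K)$ to be a rate of a nonsummable schedule that decreases to zero.
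\item \emph{The threshold for convergence.} Square summability can be replaced by $r_k=O(k^{-1/2})$, even if the infimum is not attained. If radii decrease to zero and violate this bound, sign descent can have unbounded objective values on a smooth convex function with a minimizer.
\end{enumerate}
Our upper bounds contain a large constant that depends on $n$, whereas those of \cite{RQ} do not involve $n$. We make no claim about the best bound that is uniform in the dimension. The lower bounds allow arbitrary problem-dependent constants, since each is attained by one function at infinitely many iterations.

\begin{table}[t]
\caption{Guarantees for radii that use no problem constant. Here $a>0$ and $0<\beta\le1$ are arbitrary.}\label{tab:results}
\centering\footnotesize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{@{}>{\raggedright}p{.13\textwidth}>{\raggedright}p{.16\textwidth}>{\raggedright}p{.21\textwidth}>{\raggedright}p{.21\textwidth}>{\raggedright\arraybackslash}p{.21\textwidth}@{}}
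\toprule
Setting & Radius $r_k$ & Guarantee & Sharpness & Closest earlier result\\
\midrule
convex & $\sum r_k=\infty$, $r_k=O(k^{-1/2})$ & $f(x_k)\to\fs$ (Cor.~\ref{cor:value}) & necessary for monotone radii (Cor.~\ref{cor:threshold}) & needs $\sum r_k^2<\infty$ \cite[Cor.~3.2]{RQ}\\
\midrule
convex, $\Xs\ne\emptyset$ & $\dfrac{ae^{\beta\sqrt{\ln(k+2)}}}{k+2}$ & $O(K^{-1}e^{c\sqrt{\ln K}})$ for $c>2\beta$ (Thm.~\ref{thm:att}) & every schedule fails for some $c>0$ (Thm.~\ref{thm:lower}) & $O(K^{-1/3}\log K)$ \cite[(3.7)]{RQ}\\
\midrule
+ distance bound & $\dfrac a{k+1}$ & $O(1/K)$ (Thm.~\ref{thm:harmonic}) & no rate is $o(1/K)$ (Thm.~\ref{thm:lower}) & $O(\log K/K)$ \cite[Thm.~3.9]{RQ}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.} The closest work is \cite{RQ}. We use its assumptions, its one-step comparison, its telescoping argument, and its extension of the distance bound to higher level sets. Kovalev~\cite{Kov} analyzes \eqref{eq:update} with a constant radius and obtains the complexity $\tilde O(1/\eps)$ on bounded domains. Richt\'arik et~al.~\cite{RGL} develop the Euclidean theory, in which admissible steps decrease the distance to a solution. Also in the Euclidean norm, Qian and Richt\'arik~\cite{QR} obtain a last-iterate $O(1/K)$ bound without problem constants by halving the radius in response to observed objective values, and Takezawa and Gorbunov~\cite{TG} obtain it for normalized gradient descent with a known horizon. Our radii use neither feedback nor a horizon.

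Wirth et~al.~\cite{WPP} use open-loop steps of order $\log k/k$ to remove a parameter from the conditional gradient method. Kornowski and Shamir~\cite{KS} show that horizon-free stepsizes cost a polylogarithmic factor in the worst-case last-iterate error of the subgradient method. Temlyakov~\cite{Tem} studies greedy expansions with prescribed coefficients for convex minimization. For greedy expansions in Hilbert space, Valiullin and Valiullin~\cite{VV} find a threshold at coefficients of order $k^{-1/2}$. Theirs is an infinite-dimensional effect; ours is caused by unbounded level sets in $\R^8$.

The upper bounds use a length estimate for approximate projections onto nested convex sets (Lemma~\ref{lem:chain}). For exact Euclidean projections, Argue et~al.~\cite[Theorem~1.3]{ABCGL} derive such an estimate from the theorem of Manselli and Pucci~\cite{MP}; see \cite{DDDL,ST} for self-contracted curves. One step of our proof is a discrete version of the mean-width argument of \cite{MP,DDDL}, and induction on the dimension appears in nested convex body chasing \cite{BBEKU}. The lower bounds are in the spirit of the nonsmooth counterexamples for sign descent of Karimireddy et~al.~\cite{KRSJ}, and their building block is a smoothed maximum in the sense of Nesterov~\cite{Nes}.

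\paragraph{Organization.} Section~\ref{sec:many} removes the initial gap from the comparator bound of \cite{RQ}. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds, Section~\ref{sec:exact} characterizes the rates of monotone schedules, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:chain} proves the length estimate.

\section{Many steps: a comparator bound without the initial gap}\label{sec:many}

\begin{assumption}[geometry, convexity, and upper model]\label{as:base}
The space $\E$ has finite dimension $n\ge1$, the set $C$ is closed and convex, and $x_0\in C$. The function $f$ is convex and differentiable on an open convex set containing $C$, and there is $L>0$ with
\[
f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\frac L2\norm{y-x}^2\qquad(x,y\in C).
\]
\end{assumption}

\begin{assumption}[attainment]\label{as:att}
The set $\Xs$ is nonempty.
\end{assumption}

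\begin{assumption}[bounded level-set distance]\label{as:D}
The set $\Xs$ is nonempty, $\Delta_0>0$, and there is $D<\infty$ such that $\dist(x,\Xs)\le D$ for all $x\in C$ with $f(x)\le f(x_0)$.
\end{assumption}

Here $\dist$ refers to $\norm\cdot$. A Euclidean norm and its distance are written $|\cdot|$ and $\dist_2$. We put $\Delta(x):=f(x)-\fs$ and
\[
S_k:=\sum_{j<k}r_j .
\]
All upper bounds hold for every choice of outputs in \eqref{eq:update}. They use the update only through the next lemma, which is part of \cite[Corollary~2.6]{RQ}.

\begin{lemma}[one-step comparison]\label{lem:one}
Under Assumption~\ref{as:base}, the update \eqref{eq:update} satisfies, with $\omega_k=Lr_k^2/2$,
\begin{equation}\label{eq:comp}
f(x_{k+1})\le f(u)+\omega_k\qquad(u\in C,\ \norm{u-x_k}\le r_k).
\end{equation}
For $z\in C$ and $\theta\in[0,1]$ with $\theta\norm{z-x_k}\le r_k$, inequality \eqref{eq:comp} implies
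\begin{equation}\label{eq:contract}
f(x_{k+1})-f(z)\le(1-\theta)\bigl(f(x_k)-f(z)\bigr)+\omega_k .
\end{equation}
In particular, $f(x_{k+1})\le f(x_k)+\omega_k$.
\end{lemma}
\begin{proof}
The upper model and \eqref{eq:update} give $f(x_{k+1})\le f(x_k)+\ip{\nabla f(x_k)}{u-x_k}+\omega_k$, and convexity gives \eqref{eq:comp}. For \eqref{eq:contract}, take $u=x_k+\theta(z-x_k)$ and use convexity again.
\end{proof}

Inequality \eqref{eq:contract} tests one point of the ball, while \eqref{eq:comp} says that the whole ball avoids a lower sublevel set. To use this extra information, we view the iterates as approximate projections onto nested sets. For $A\ge1$, an \emph{$A$-chain} in a Euclidean space consists of convex sets $Q_0\supseteq\dots\supseteq Q_N$ and points $p_k\in Q_k$ with
\begin{equation}\label{eq:chain}
|p_{k+1}-p_k|\le A\dist_2(p_k,Q_{k+1})\qquad(0\le k<N).
\end{equation}

\begin{lemma}[length of a chain]\label{lem:chain}
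For every $d\ge0$ and $A\ge1$ there is $\Lambda(d,A)\in[1,\infty)$ such that every $A$-chain in $\R^d$ satisfies
\[
\sum_{k<N}|p_{k+1}-p_k|\le\Lambda(d,A)\,|p_0-z|\qquad(z\in Q_N).
\]
\end{lemma}

The proof is in Appendix~\ref{app:chain}. The sublevel sets along a BroxGD run are not nested, because $f(x_k)$ can increase. We restore nesting by shrinking the space toward the comparator, and we record the amount of shrinking in an extra coordinate.

\begin{theorem}[comparator bound without the initial gap]\label{thm:comparator}
There is a constant $M$, depending only on $n$, with the following property. Under Assumption~\ref{as:base}, let $x_k\in C$ satisfy $\norm{x_{k+1}-x_k}\le r_k$ and \eqref{eq:comp} with arbitrary errors $\omega_k\ge0$. Then for all $z\in C$ and $K\ge1$,
\begin{equation}\label{eq:main}
S_K\ge M\norm{x_0-z}\quad\Longrightarrow\quad f(x_K)-f(z)\le\sum_{k<K}\omega_k .
\end{equation}
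\end{theorem}
\begin{proof}
Assume $z=0$ and $f(0)=0$. Put $R:=\norm{x_0}$, $B_k:=R+S_k\ge\norm{x_k}$, and $\Omega_k:=\sum_{j<k}\omega_j$. By John's theorem, $\E$ has a Euclidean norm with $|x|\le\norm x\le\sqrt n\,|x|$. Define
\[
\Lambda:=\Lambda(n+1,\sqrt n+2),\qquad P:=1+4\sqrt n\,\Lambda,\qquad M:=2P(P+1).
\]
Steps 1 and 2 prove that, for every $m\ge1$,
\begin{equation}\label{eq:rough}
f(x_m)>P\,\Omega_m\quad\Longrightarrow\quad S_m\le PR .
\end{equation}

\emph{Step 1: nested sets.} Let $f(x_m)>P\Omega_m$. Then $f(x_k)\ge f(x_m)-\Omega_m>(P-1)\Omega_m\ge0$ for $k\le m$. Put
\[
\theta_k:=\frac{\omega_k}{f(x_{k+1})},\qquad \lambda_k:=\prod_{j<k}(1-\theta_j),\qquad V_k:=\{u\in C:\ f(u)\le f(x_k)\}.
\]
Each $V_k$ with $k\le m$ is convex and contains $0$, and $1-\lambda_m\le\sum_{k<m}\theta_k\le1/(P-1)\le1/2$. For $k<m$, $u\in V_{k+1}$, and $0\le t<1-\theta_k$, convexity gives $tu\in C$ and
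\[
f(tu)\le t f(x_{k+1})<f(x_{k+1})-\omega_k\le f(x_k).
\]
Thus $tu\in V_k$, and \eqref{eq:comp} forces $\norm{tu-x_k}>r_k$. Letting $t\uparrow1-\theta_k$ and multiplying by $\lambda_k$, we obtain
\begin{equation}\label{eq:nested}
\lambda_{k+1}V_{k+1}\subseteq\lambda_kV_k,\qquad \dist(\lambda_kx_k,\lambda_{k+1}V_{k+1})\ge\lambda_kr_k .
\end{equation}

\emph{Step 2: a chain in $\E\times\R$.} For $k\le m$ let
\[
\zeta_k:=B_m(\lambda_k-\lambda_m),\qquad p_k:=(\lambda_kx_k,\zeta_k),\qquad Q_k:=\lambda_kV_k\times[0,\zeta_k].
\]
These sets are convex and nested, $p_k\in Q_k$, and $0\in Q_m$. Since $|x_{k+1}|\le B_m$ for $k<m$,
\[
|p_{k+1}-p_k|\le\lambda_kr_k+2(\zeta_k-\zeta_{k+1}),\qquad
\dist_2(p_k,Q_{k+1})\overset{\eqref{eq:nested}}\ge\max\Bigl\{\frac{\lambda_kr_k}{\sqrt n},\ \zeta_k-\zeta_{k+1}\Bigr\}.
\]
We therefore have a $(\sqrt n+2)$-chain whose $k$th step has length at least $r_k/(2\sqrt n)$. Lemma~\ref{lem:chain} gives
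\[
S_m\le2\sqrt n\,\Lambda\,|p_0|\le\frac{P-1}2\Bigl(R+\frac{R+S_m}{P-1}\Bigr)=\frac{PR+S_m}2 ,
\]
which proves \eqref{eq:rough}.

\emph{Step 3: removing the factor $P$.} Let $S_K\ge MR$. Since $S_K>0$, there is a first index $m\in\{1,\dots,K\}$ with $S_m>PR$. If $r_{m-1}\ge\norm{x_{m-1}}$, then \eqref{eq:comp} gives $f(x_m)\le\omega_{m-1}$, and hence $f(x_K)\le\Omega_K$. Otherwise $r_{m-1}<B_{m-1}\le(P+1)R$, so $B_m\le2(P+1)R\le B_K/P$. As in \cite[Theorem~3.1]{RQ}, the choice $\theta=r_k/B_{k+1}$ in \eqref{eq:contract} gives $B_{k+1}f(x_{k+1})\le B_kf(x_k)+B_{k+1}\omega_k$. Summing over $m\le k<K$,
\[
f(x_K)\le\frac{B_m}{B_K}f(x_m)+\Omega_K-\Omega_m\overset{\eqref{eq:rough}}\le\frac{PB_m}{B_K}\,\Omega_m+\Omega_K-\Omega_m\le\Omega_K .\qedhere
\]
\end{proof}

\section{Upper bounds for prescribed radii}\label{sec:upper}

\subsection{Only the last part of the path matters}

Theorem~\ref{thm:comparator} can be started at any iterate. For $0<h\le S_K$, let $m=m(K,h)<K$ be the index with $S_m\le S_K-h<S_{m+1}$, and put
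\begin{equation}\label{eq:W}
W_K(h):=\sum_{k=m}^{K-1}r_k^2\ \le\ (h+r_m)\max_{m\le k<K}r_k .
\end{equation}
Let $Z_t:=\{u\in C:f(u)\le t\}$ be nonempty. Applying Theorem~\ref{thm:comparator} from $x_m$, with $z$ a nearest point of $Z_t$, gives
\begin{equation}\label{eq:window}
h\ge M\dist(x_{m(K,h)},Z_t)\quad\Longrightarrow\quad f(x_K)\le t+\frac L2W_K(h).
\end{equation}
The next lemma says how small $h$ can be taken.

\begin{lemma}[distance along the run]\label{lem:dist}
Let Assumption~\ref{as:base} hold, and let $r_k\to0$ and $S_k\to\infty$.
\begin{enumerate}[label=(\alph*),leftmargin=1.8em]
\item If $Z_t\ne\emptyset$, then $\dist(x_k,Z_t)=o(S_k)$. Hence, for each $\eta\in(0,1)$ and all large $K$,
\[
f(x_K)\le t+\frac L2W_K(\eta S_K).
\]
\item Under Assumption~\ref{as:D},
\begin{equation}\label{eq:higher}
\dist(x,\Xs)\le D\max\{1,\Delta(x)/\Delta_0\}\qquad(x\in C),
\end{equation}
and $\sup_k\dist(x_k,\Xs)<\infty$. Hence $\Delta_K\le\frac L2W_K(h)$ for some fixed $h>0$ and all large $K$.
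\end{enumerate}
\end{lemma}
\begin{proof}
\emph{(a)} Fix $z\in Z_t$. The vectors $v_k:=(x_k-z)/S_k$, $k\ge1$, are bounded, so it suffices to consider a subsequence along which $v_k\to v$. By Lemma~\ref{lem:one} and $r_k\to0$,
\[
f(x_k)-f(z)\le f(x_0)-f(z)+\frac L2\sum_{j<k}r_j^2=o(S_k).
\]
For fixed $\tau\ge0$ and $S_k\ge\tau$, convexity gives $z+\tau v_k\in C$ and $f(z+\tau v_k)\le f(z)+\tau(f(x_k)-f(z))/S_k$. In the limit, $z+\tau v\in Z_t$ for every $\tau\ge0$. Therefore $\dist(x_k,Z_t)\le S_k\norm{v_k-v}=o(S_k)$ along the subsequence. Since $m(K,\eta S_K)\to\infty$, the hypothesis of \eqref{eq:window} holds with $h=\eta S_K$ for large $K$.

\emph{(b)} Inequality \eqref{eq:higher} comes from the proof of \cite[Theorem~3.9]{RQ}. If $\Delta(x)>\Delta_0$, let $z$ be a nearest minimizer and $\tau:=\Delta_0/\Delta(x)$. The point $z+\tau(x-z)$ has gap at most $\Delta_0$ and lies at distance $\tau\dist(x,\Xs)$ from $\Xs$, which gives \eqref{eq:higher}.

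Now let $k$ be so large that $r_k\le\min\{D,2\Delta_0/(LD)\}$. If $\Delta_k\ge\Delta_0$, then \eqref{eq:higher} permits $\theta=r_k\Delta_0/(D\Delta_k)$ in \eqref{eq:contract} with a nearest minimizer, and
\[
\Delta_{k+1}\le\Delta_k-\frac{r_k\Delta_0}D+\frac L2r_k^2\le\Delta_k .
\]
Otherwise $\Delta_{k+1}\le\Delta_0+Lr_k^2/2$. So the gaps are bounded, and by \eqref{eq:higher} so are the distances. Finally, apply \eqref{eq:window} with $t=\fs$.
\end{proof}

\begin{corollary}[value convergence without square summability]\label{cor:value}
Under Assumption~\ref{as:base}, suppose that $\sum_kr_k=\infty$ and $r_k\le a/\sqrt{k+1}$ for some $a>0$ and all $k$. Then $f(x_k)\to\fs$, also when the infimum is unattained or equals $-\infty$.
\end{corollary}
\begin{proof}
Fix $t>\fs$ and $\eta\in(0,1)$, and let $m:=m(K,\eta S_K)$. Then $m\to\infty$ and $(1-\eta)S_K<S_{m+1}\le2a\sqrt{m+1}$, so
\[
W_K(\eta S_K)\overset{\eqref{eq:W}}\le\frac{a(\eta S_K+a)}{\sqrt{m+1}}\le\frac{2a^2\eta}{1-\eta}+o(1).
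\]
Apply Lemma~\ref{lem:dist}(a), and let $\eta\downarrow0$ and $t\downarrow\fs$.
\end{proof}

\subsection{Harmonic radii under a level-set distance bound}

With $r_k=a/(k+1)$, the scalar recurrence \eqref{eq:contract} yields $O(1/K)$ only if $a$ is large compared with the distance to $\Xs$. This is the reason for the logarithm in the radii of \cite{RQ}. Inequality \eqref{eq:window} has no such threshold.

\begin{theorem}[no logarithm and no problem constant]\label{thm:harmonic}
Let Assumptions~\ref{as:base} and~\ref{as:D} hold, and let $r_k:=a/(k+1)$ with any $a>0$. Put $\bar\Delta:=\Delta_0+La^2$ and $\bar D:=D\bar\Delta/\Delta_0$. Then
\begin{equation}\label{eq:harmonic}
\Delta_K\le\frac{2\bar\Delta\,e^{M\bar D/a}}{K+1}\qquad(K\ge0).
\end{equation}
\end{theorem}
\begin{proof}
Since $\sum_kr_k^2\le2a^2$, Lemma~\ref{lem:one} gives $\Delta_k\le\bar\Delta$, and \eqref{eq:higher} gives $\dist(x_k,\Xs)\le\bar D$ for all $k$. Put $h:=M\bar D$. If $S_K<h$, then $a\ln(K+1)<h$, and \eqref{eq:harmonic} follows from $\Delta_K\le\bar\Delta$. Otherwise let $m:=m(K,h)$. Then $h>S_K-S_{m+1}\ge a\ln\frac{K+1}{m+2}$, so
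\[
\Delta_K\overset{\eqref{eq:window}}\le\frac{La^2}2\sum_{j\ge m+1}\frac1{j^2}\le\frac{La^2}{2m+1}\le\frac{2La^2}{m+2}\le\frac{2La^2e^{h/a}}{K+1}.\qedhere
\]
\end{proof}

\subsection{A nearly \texorpdfstring{$1/K$}{1/K} rate from attainment alone}

Without the distance bound, Lemma~\ref{lem:dist}(a) charges the errors made on a fixed fraction of the path. If $S_k$ grows quickly, the radii are large. If it grows slowly, that fraction reaches back to much earlier, and hence much larger, radii. The two losses balance when $\ln S_k$ is of order $\sqrt{\ln k}$.

\begin{theorem}[rate without a distance bound]\label{thm:att}
Let Assumptions~\ref{as:base} and~\ref{as:att} hold. For $a>0$ and $0<\beta\le1$, prescribe
\[
r_k:=\frac{a\,e^{\beta\sqrt{\ln(k+2)}}}{k+2}.
\]
Then $\Delta_K=O\bigl(K^{-1}e^{c\sqrt{\ln K}}\bigr)$ for every $c>2\beta$.
\end{theorem}
\begin{proof}
Write $q_k:=\sqrt{\ln(k+2)}$, so that $r_k=ae^{\beta q_k-q_k^2}$. The radii decrease to zero because $q_0>\beta/2$. Comparison with $\int2aqe^{\beta q}\,dq$ gives $S_k\sim(2a/\beta)q_ke^{\beta q_k}$. Choose $\delta>0$ with $2\beta+2\delta<c$, and then $\eta\in(0,1)$ with $1/(1-\eta)<e^{\beta\delta}$. For $m:=m(K,\eta S_K)$ we have $q_m\le q_K$, and hence
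\[
e^{\beta(q_K-q_m)}\le(1+o(1))\frac{S_K}{S_m}=\frac{1+o(1)}{1-\eta}.
\]
Thus, for large $K$, we have $q_K-q_m\le\delta$, so $q_K^2-q_m^2\le2\delta q_K$ and $r_m\le ae^{(\beta+2\delta)q_K}/(K+2)$. Lemma~\ref{lem:dist}(a) with $t=\fs$ now gives
\[
\Delta_K\overset{\eqref{eq:W}}\le\frac L2(\eta S_K+r_0)\,r_m=O\bigl(K^{-1}q_Ke^{(2\beta+2\delta)q_K}\bigr).
\]
The claim follows because $q_K-\sqrt{\ln K}\to0$.
\end{proof}

\section{Lower bounds for prescribed radii}\label{sec:lower}

Given a schedule, a \emph{sign-descent problem} has $C=\E=\R^8$ with the $\ell_\infty$ norm, a convex objective with a Lipschitz gradient and a minimizer, and a starting point for which no partial derivative vanishes at any iterate. Assumptions~\ref{as:base} and~\ref{as:att} then hold, and \eqref{eq:update} has the unique output
\[
x_{k+1}=x_k-r_k\sign\nabla f(x_k).
\]
Replacing $(f,x_0,r_k)$ by $(f(\cdot/\lambda),\lambda x_0,\lambda r_k)$ with $\lambda>0$ preserves all gaps. A bounded schedule can therefore be normalized to $r_k\le1$.

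\subsection{A function on which sign descent climbs}

The gradient of $\max\{u_1,u_2,u_3\}$ involves only the largest entry. Sign descent lowers that entry, but an arbitrarily small perturbation of the objective can make it raise the other two, so that the mean increases. After smoothing, with slope of order $\rho$, this remains possible for every step of length at least $\rho$. A stretch of such steps of total length $h$ thus creates a gap of order $\rho h$. The next proposition places infinitely many of these climbs on one function.

\begin{proposition}[realizing a sequence of climbs]\label{prop:climb}
Let $0<r_k\le1$, $S_k\to\infty$, and $\eps_K>0$. Suppose that indices $1\le b_i\le K_i$ and numbers $h_i\ge7$, $\rho_i>0$ satisfy
\begin{gather}
S_{K_i}-S_{b_i}\le h_i,\qquad \sum_{k<b_i:\ r_k<\rho_i}r_k\le h_i,\label{eq:hyp1}\\
\rho_i\to0,\qquad h_i/S_{b_i}\to0,\qquad \rho_ih_i/\eps_{K_i}\to\infty.\label{eq:hyp2}
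\end{gather}
Then some sign-descent problem has $\limsup_K\Delta_K/\eps_K=\infty$. If $(h_i)$ is bounded, this problem can be chosen to satisfy Assumption~\ref{as:D}.
\end{proposition}
\begin{proof}
We first define a path, and then an objective on which sign descent follows it.

\emph{Step 1: separating the climbs.} For large $i$, let $a_i$ be the largest index with $S_{b_i}-S_{a_i}\ge31h_i$. Then $S_{b_i}-S_{a_i}\le32h_i$, $S_{a_i}\to\infty$, and $h_i/S_{a_i}\to0$. Put $\eta_i:=h_i/S_{K_i}\le1$. After passing to a subsequence, indexed again by $i=1,2,\dots$, we may assume that $1\ge\rho_1\ge\rho_2\ge\cdots$ and
\begin{equation}\label{eq:sparse}
\rho_ih_i\ge4^i\eps_{K_i},\qquad S_{a_{i+1}}\ge S_{b_i}+8h_i,\qquad 8h_j\le\eta_iS_{a_j}\quad(j>i).
\end{equation}
Call $\{a_i,\dots,b_i-1\}$ the $i$th window.

\emph{Step 2: the path.} Write $x=(y,y',s,s')\in\R^3\times\R^3\times\R\times\R$ and $u(x):=(7y+y')/8$. Start from $y=y'=(3,2,1)$, $s=0$, $s'=1$. Let $T_k$ and $\mu_k$ be the maximum and the mean of the entries of $u(x_k)$. The \emph{lead} is the largest entry minus the second largest; initially it is $1$.

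Step $k$ changes every coordinate by $\pm r$, where $r:=r_k$. The coordinates $s$ and $s'$ always increase, so $s=S_k$ and $s'=S_k+1$ at $x_k$. For the other six coordinates there are two moves.
\begin{itemize}[leftmargin=1.6em]
\item A \emph{down move} decreases all six. It lowers the mean by $r$ and preserves the lead.
\item For an \emph{up move}, number the current entries so that $u_1>u_2\ge u_3$. Decrease $y_1,y_1',y_3'$ and increase $y_2,y_3$. Increase $y_2'$ if $|u_1-u_2-2r|\ge r/8$, and decrease it otherwise.
\end{itemize}
The two cases of an up move produce, respectively,
\[
\bigl(u_1-r,\ u_2+r,\ u_3+\tfrac34r\bigr)\qquad\text{and}\qquad\bigl(u_1-r,\ u_2+\tfrac34r,\ u_3+\tfrac34r\bigr).
\]
In the first case, the first two entries differ by at least $r/8$, and the third is at least $r/4$ below the second. In the second case $u_1-u_2>15r/8$, so the first entry exceeds the others by more than $r/8$. Hence an up move leaves a lead of at least $r/8$, and it raises the mean by $r/4$ or $r/6$. In particular, the largest entry is always unique, and both of its coordinates decrease in either move.

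Step $k$ is an up move if $\mu_k\le2$, or if $k$ lies in the $i$th window and $r_k\ge\rho_i$. Otherwise it is a down move.

\emph{Step 3: properties of the path.} We claim the following.
\begin{enumerate}[label=(P\arabic*),leftmargin=3em]
\item $1<\mu_k\le T_k\le\mu_k+4$ for all $k$.
\item $\mu_k\le3+8h_i$ for $a_i\le k\le a_{i+1}$. Consequently $T_k=o(S_k)$.
\item If $k\le a_{i+1}$ and $\mu_k>3$, then the lead at $x_k$ is at least $\rho_i/8$.
\item $\mu_{K_i}\ge1+3h_i$.
\end{enumerate}
For (P1), note that $\mu_0=2$ and that down moves start from $\mu_k>2$, so $\mu_k>1$. The three differences $\mu_k-u_j(x_k)$ are at most $2$. This is true initially, and a down move does not change them. An up move decreases the differences of the two raised entries and leaves that of the lowered entry at most $5r/4$. The differences sum to zero, so $T_k-\mu_k\le4$.

For (P2), outside the windows we have $\mu_{k+1}\le\max\{3,\mu_k-r_k\}$, and during the $i$th window the mean rises by at most $32h_i/4$. By \eqref{eq:sparse} and induction, $\mu_{a_i}\le3$ for all $i$, and the bound follows. With (P1) and $h_i/S_{a_i}\to0$, it gives $T_k=o(S_k)$.

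For (P3), consider the last up move before $x_k$, say step $j$; there is one because $\mu_0=2$. Then $\mu_{j+1}>3$, so $\mu_j>2$. Hence $j$ lies in a window with number $i'\le i$, and $r_j\ge\rho_{i'}\ge\rho_i$. The subsequent down moves preserve the lead.

For (P4), by \eqref{eq:hyp1} the steps of the $i$th window with $r_k\ge\rho_i$ have total length at least $30h_i$, so they raise the mean by at least $5h_i$. The other steps with $a_i\le k<K_i$ have total length at most $2h_i$, so they lower it by at most $2h_i$.

\emph{Step 4: the terms that create the gap.} Put $\sigma_k:=(x_k-x_{k+1})/r_k\in\{\pm1\}^8$. Say that a function $\phi$ is \emph{aligned at $k$} if $\sigma_{k,l}\,\partial_l\phi(x_k)\ge0$ for $l=1,\dots,8$, and \emph{strictly aligned} if all eight inequalities are strict. For $\delta>0$ and $v\in\R^3$ let
\[
G_\delta(v):=\max_{p\in\Pi_\delta}\Bigl\{\ip pv-\frac12|p|^2\Bigr\},\qquad \Pi_\delta:=\{p\in\R^3:\ p\ge0,\ p_1+p_2+p_3\le\delta\}.
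\]
This function is convex and nonnegative. Its gradient is the Euclidean projection onto $\Pi_\delta$, and is therefore $1$-Lipschitz. Both $G_\delta$ and its gradient vanish when $v\le0$. Taking $p=\delta e_j$ shows that $G_\delta(v)\ge\delta(\max_jv_j-\delta/2)$. The formula for the projection gives
\begin{equation}\label{eq:proj}
v_j\ge v_l+\delta\ \text{ for all }l\ne j\quad\Longrightarrow\quad\nabla G_\delta(v)=\min\{\delta,(v_j)_+\}\,e_j .
\end{equation}
With $\one:=(1,1,1)$, define
\[
F_i(x):=G_{\rho_i/8}\bigl(u(x)-(7+\eta_is)\one\bigr).
\]
Each $F_i$ is aligned at every $k$. Indeed, if $a_j\le k\le a_{j+1}$ with $j>i$, then (P1), (P2), and \eqref{eq:sparse} give $T_k\le7+8h_j\le7+\eta_iS_k$, so $\nabla F_i(x_k)=0$. The gradient also vanishes if $\mu_k\le3$, since then $T_k\le7$. In the remaining case, (P3) and \eqref{eq:proj} apply. The partial derivatives are then nonnegative in the two coordinates of the largest entry, nonpositive in $s$, and zero elsewhere, as required. Moreover, (P4) and $h_i\ge7$ give
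\begin{equation}\label{eq:height}
F_i(x_{K_i})\ge\frac{\rho_i}8\bigl((1+3h_i)-(7+h_i)-1\bigr)\ge\frac{\rho_ih_i}8 .
\end{equation}

\emph{Step 5: the terms that remove ties.} For each $k$ we construct a function $\phi_k$ that is strictly aligned at $k$ and aligned at every $j>k$. Since $T_j=o(S_j)$, the set
\[
J_k:=\{j:\ T_j>(2S_j+1)/(2S_k+1)\}
\]
is finite, and it contains $k$ by (P1). Let $\delta_k>0$ be the smallest lead among the points $x_j$, $j\in J_k$, and put
\[
\psi_k(x):=G_{\delta_k}\Bigl(u(x)-\frac{s+s'}{2S_k+1}\,\one\Bigr).
\]
The gradient of $\psi_k$ vanishes at $x_j$ for $j\notin J_k$, and \eqref{eq:proj} applies for $j\in J_k$. Thus $\psi_k$ is aligned at every $j$, and its partial derivatives in $s$ and $s'$ are strictly negative at $x_k$.

To treat the first six coordinates, let $\hat\sigma_k\in\{\pm1\}^6$ be the corresponding part of $\sigma_k$, and define the linear function
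\[
\xi_k(x):=\Bigl(S_k+\frac{r_k}2\Bigr)(s'-s)-s+\tau_k\ip{\hat\sigma_k}{(y,y')},\qquad \tau_k:=\frac{r_k}{24(3+S_{k+1})}\le\frac1{72}.
\]
At $x_j$, the first two terms sum to $S_k+r_k/2-S_j$, and the last has absolute value at most
\[
6\tau_k(3+S_j)\le\frac{r_k}4+(S_j-S_{k+1})_+ .
\]
Hence $\xi_k(x_k)>0$, while $\xi_k(x_j)<0$ for all $j>k$. Set $\phi_k:=\psi_k+c_k(\xi_k)_+^2$, with $c_k>0$ so small that the partial derivatives in $s$ and $s'$ remain negative at $x_k$. The added term has the strict signs $\hat\sigma_k$ in its first six partial derivatives at $x_k$, and zero gradient at all later points of the path. So $\phi_k$ has the required properties.

\emph{Step 6: the objective.} Every $F_i$ and $\phi_k$ is convex and nonnegative, has a Lipschitz gradient, and vanishes at the origin together with its gradient. The Lipschitz constants of the $\nabla F_i$ are uniformly bounded because $\eta_i\le1$. Choose $w_0,w_1,\ldots>0$ successively, so small that $w_k\nabla\phi_k$ is $2^{-k}$-Lipschitz and
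\begin{equation}\label{eq:weights}
w_k\norm{\nabla\phi_k(x_j)}_\infty\le2^{j-k-1}\,w_j\min_l|\partial_l\phi_j(x_j)|\qquad(j<k).
\end{equation}
Define
\[
f:=\sum_{i\ge1}2^{-i}F_i+\sum_{k\ge0}w_k\phi_k .
\]
The Lipschitz constants of the gradients are summable, so the series and the series of gradients converge locally uniformly. Thus $f$ is convex, has a Lipschitz gradient, and satisfies $f\ge0=f(0)$.

Fix $j$. The functions $F_i$, and the $\phi_k$ with $k<j$, are aligned at $j$, and $\phi_j$ is strictly aligned. By \eqref{eq:weights}, the terms with $k>j$ cancel at most half of each partial derivative of $w_j\phi_j$ at $x_j$. Therefore $\sign\nabla f(x_j)=\sigma_j$, and sign descent from $x_0$ generates the path. Finally,
\[
\Delta_{K_i}\ge2^{-i}F_i(x_{K_i})\overset{\eqref{eq:height},\eqref{eq:sparse}}\ge2^{i-3}\eps_{K_i}.
\]

\emph{Step 7: the distance bound.} Let $(h_i)$ be bounded, so that $\bar T:=\sup_kT_k\in[3,\infty)$. Every term of $f$ vanishes on the closed convex cone
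\[
Z:=\{x:\ u(x)\le0,\ s=s',\ \norm{(y,y')}_1\le72s\}.
\]
If $x_k=(y,y',S_k,S_k+1)$, then $(y-\bar T\one,\,y'-\bar T\one,\,S_k+\bar T,\,S_k+\bar T)\in Z$, because $6(3+S_k+\bar T)\le72(S_k+\bar T)$. So the path lies in the closed convex set $Z':=Z+[-\bar T,\bar T]^8$. Add $\dist_2(\cdot,Z')^2$ to $f$. This term is convex, has a Lipschitz gradient, and vanishes on $Z'$ together with its gradient, so the iterates and gaps do not change. Every sublevel set now lies within bounded distance of $Z\subseteq\Xs$, and $\Delta_0>0$ because $\nabla f(x_0)\ne0$.
\end{proof}

\subsection{No schedule does better}

The next theorem shows that Theorems~\ref{thm:harmonic} and~\ref{thm:att} are optimal among all schedules, including those with restarts or occasional long steps.

\begin{theorem}[lower bounds for arbitrary schedules]\label{thm:lower}
Let $(r_k)$ be any sequence of positive radii.
\begin{enumerate}[label=(\alph*),leftmargin=1.8em]
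\item For every positive sequence $\eps_K=o(1/K)$, some sign-descent problem satisfies Assumption~\ref{as:D} and has $\limsup_K\Delta_K/\eps_K=\infty$.
\item There are $c>0$ and a sign-descent problem with
\[
\limsup_{K\to\infty}\ Ke^{-c\sqrt{\ln K}}\,\Delta_K=\infty .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Degenerate schedules.} Suppose that $\sum r_k<\infty$ or $r_k\not\to0$. Take $f(x)=|x|^2/2$ and $x_0=t_0(1,\dots,1)$, where $t_0>0$ is not a finite signed sum of radii, and $t_0>\sum r_k$ in the first case. Then $x_k=t_k(1,\dots,1)$ with $t_k\ne0$ and $|t_{k+1}-t_k|=r_k$. In both cases $t_k\not\to0$, which proves (a) and (b). From now on, assume $r_k\to0$, $S_k\to\infty$, and $r_k\le1$.

\emph{(a)} Apply Proposition~\ref{prop:climb} with $b_i=K_i=i$, $h_i=7$, and $\rho_i=7/i$.

\emph{(b)} We first show that if $(\eps_K)$ is a rate on sign-descent problems, then there is an integer $N\ge1$ such that
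\begin{equation}\label{eq:necessary}
S_b^2\le N^3\,b\,\eps_K\qquad\text{whenever}\quad b\le K,\quad S_b\ge7N,\quad S_K\le(1+1/N)S_b .
\end{equation}
Otherwise, for each $i$ take a pair $(b_i,K_i)$ that violates \eqref{eq:necessary} with $N=i$. Put $h_i:=S_{b_i}/i\ge7$ and $\rho_i:=h_i/b_i\le1/i$. Then \eqref{eq:hyp1} holds, and $\rho_ih_i=S_{b_i}^2/(i^2b_i)>i\eps_{K_i}$ gives \eqref{eq:hyp2}. By Proposition~\ref{prop:climb}, $(\eps_K)$ is not a rate.

Suppose now that (b) fails, so that $K^{-1}e^{c\sqrt{\ln K}}$ is a rate on sign-descent problems for every $c>0$. Let $N$ be given by \eqref{eq:necessary} for $c=1$, and put $k_j:=\lceil e^{j^2}\rceil$. If $j$ is large and $S_{k_{j+1}}\le(1+1/N)S_{k_j}$, then
\[
S_{k_j}^2\overset{\eqref{eq:necessary}}\le N^3\frac{k_j}{k_{j+1}}\,e^{\sqrt{\ln k_{j+1}}}=O(e^{-j}).
\]
Since $S_k\to\infty$, this happens for only finitely many $j$. Hence $S_{k_j}\ge c_0e^{\gamma j}$ for some $c_0>0$, where $\gamma:=\ln(1+1/N)$. On the other hand, \eqref{eq:necessary} for the rate with $c=\gamma$, applied with $b=K=k_j$, gives $S_{k_j}^2=O(e^{\gamma j})$. These two estimates contradict each other.
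\end{proof}

\paragraph{Comparison with the Euclidean norm.} For $C=\E$ with a Euclidean norm, convexity gives $|x_{k+1}-z|^2\le|x_k-z|^2+r_k^2$ for every $z\in\Xs$. Harmonic radii therefore keep $\dist(x_k,\Xs)$ bounded, and the proof of Theorem~\ref{thm:harmonic} yields $O(1/K)$ from attainment alone. The problems in Theorem~\ref{thm:lower}(b) are also unconstrained, so the factor $e^{c\sqrt{\ln K}}$ is due to the norm.

\section{How a schedule determines its rates}\label{sec:exact}

For monotone radii, the upper and lower bounds match schedule by schedule. Recall that $r_{m(K,h)}$ is the radius that was in use when the sum of the radii passed $S_K-h$.

\begin{theorem}[all rates of a monotone schedule]\label{thm:exact}
Let $(r_k)$ be nonincreasing with $r_k\to0$ and $S_k\to\infty$, and let $\eps_K>0$.
\begin{enumerate}[label=(\alph*),leftmargin=1.8em]
\item $(\eps_K)$ is a rate under Assumptions~\ref{as:base} and~\ref{as:D} if and only if
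\[
r_{m(K,h)}=O(\eps_K)\qquad\text{for every }h>0 .
\]
\item $(\eps_K)$ is a rate under Assumptions~\ref{as:base} and~\ref{as:att} if and only if
\[
S_K\,r_{m(K,\eta S_K)}=O(\eps_K)\qquad\text{for some }\eta\in(0,1).
\]
In that case every run even satisfies $\Delta_K=o(\eps_K)$.
\end{enumerate}
If either condition fails, a sign-descent problem in the corresponding class has $\limsup_K\Delta_K/\eps_K=\infty$.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} By \eqref{eq:W}, $W_K(h)\le(h+r_0)\,r_{m(K,h)}$, and $r_{m(K,h)}$ is nondecreasing in $h$. Part (a) follows from Lemma~\ref{lem:dist}(b). For (b), Lemma~\ref{lem:dist}(a) gives, for every $\eta'\in(0,\eta]$ and all large $K$,
\[
\Delta_K\le\frac L2(\eta'S_K+r_0)\,r_{m(K,\eta S_K)} .
\]
Since $\eta'$ is arbitrary, $\Delta_K=o(\eps_K)$.

\emph{Necessity.} Both conditions are invariant under scaling of the radii, so assume $r_k\le1$. If the condition in (a) fails, it fails for some $h\ge7$. Take $h_i:=h$ and $K_i\to\infty$ with $r_{m(K_i,h)}/\eps_{K_i}\to\infty$. If the condition in (b) fails, choose for each $i\ge2$ an index $K_i$ with
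\[
S_{K_i}\ge7i,\qquad S_{K_i}\,r_{m(K_i,S_{K_i}/i)}\ge i^2\eps_{K_i},
\]
and take $h_i:=S_{K_i}/i$. In both cases put $b_i:=m(K_i,h_i)+1\le K_i$ and $\rho_i:=r_{b_i-1}$. Then $S_{K_i}-S_{b_i}<h_i$, and no $k<b_i$ has $r_k<\rho_i$, so \eqref{eq:hyp1} holds. Also $b_i\to\infty$, and the three limits in \eqref{eq:hyp2} follow from the choice of $K_i$ and $h_i$. Proposition~\ref{prop:climb} supplies the problem.
\end{proof}

\begin{corollary}[the threshold for value convergence]\label{cor:threshold}
A nonincreasing schedule gives $f(x_k)\to\fs$ on every problem satisfying Assumption~\ref{as:base}, for every choice of outputs, if and only if $\sum r_k=\infty$ and $r_k=O(k^{-1/2})$. If $r_k\downarrow0$ and $\sqrt k\,r_k$ is unbounded, some sign-descent problem has $\limsup_kf(x_k)=\infty$.
\end{corollary}
\begin{proof}
Sufficiency is Corollary~\ref{cor:value}. The first paragraph of the proof of Theorem~\ref{thm:lower} shows that $\sum r_k=\infty$ and $r_k\to0$ are necessary. If $\sqrt k\,r_k$ is unbounded, then $S_K\ge Kr_K$ shows that $S_K\to\infty$, and $S_K\,r_{m(K,\eta S_K)}\ge Kr_K^2$ is unbounded for every $\eta$. Apply Theorem~\ref{thm:exact}(b) with $\eps_K\equiv1$.
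\end{proof}

\paragraph{Three families of schedules.} For $r_k=a(k+1)^{-\alpha}$ with $0<\alpha<1$, both indices in Theorem~\ref{thm:exact} are of order $K$. The best rate is therefore $K^{-\alpha}$ with the distance bound and $K^{1-2\alpha}$ without it. For $\alpha=2/3$, this sharpens the bound $O(K^{-1/3}\log K)$ of \cite[(3.7)]{RQ} to $o(K^{-1/3})$ on each problem. For the radii $a\ln(k+2)/(k+1)$ of \cite[Theorem~3.9]{RQ}, we have $m(K,h)/K\to1$. Thus $\log K/K$ is the best rate of that schedule under the distance bound, and removing the logarithm requires different radii. For harmonic radii, $m(K,\eta S_K)$ is of order $K^{1-\eta}$. Without the distance bound they have the rate $K^{-1+\delta}$ for every $\delta>0$, but no rate of the form $K^{-1+o(1)}$.

\section{Conclusions}\label{sec:concl}

In finite dimension, the gap of BroxGD is bounded by the model errors on a final part of its path. That part has bounded length under a level-set distance bound, and is an arbitrarily small fraction of the whole path otherwise. Sign descent in $\R^8$ shows that, for monotone radii, neither description can be improved. For radii that use no problem constant, the optimal last-iterate rates are $1/K$ in the first case and $K^{-1}e^{\Theta(\sqrt{\ln K})}$ in the second.

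We have not tried to optimize the constant $M$ or the dimension of the examples. We also do not know whether the factor $e^{c\sqrt{\ln K}}$ is needed for a fixed smooth norm, such as $\ell_p$ with $1<p<\infty$ and $p\ne2$.

\appendix
\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

We argue by induction on $d$, for all $A\ge1$ at once. For $d=0$ take $\Lambda=1$. Let $d\ge1$ and put
\[
\Gamma:=2A\,\Lambda(d-1,2A),\qquad \delta:=\frac1{4(1+A)(1+\Gamma)},\qquad \gamma:=\Bigl(1+\frac2\delta\Bigr)^{-(d+1)} .
\]
Write $\ell_k:=|p_{k+1}-p_k|$. If $\ell_k=0$, deleting $p_{k+1}$ and $Q_{k+1}$ leaves an $A$-chain of the same length. So we may assume that $N\ge1$ and all $\ell_k>0$.

\emph{Step 1: a chain near a long segment is short.} We claim that if $Q_N$ contains a segment with midpoint $c$ and half-length $\rho>0$, and $w:=|p_0-c|\le\delta\rho$, then
\begin{equation}\label{eq:short}
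\sum_{k<N}\ell_k\le\Gamma w<\rho .
\end{equation}
Choose orthonormal coordinates in which $c=0$ and the segment is $\{0\}\times[-\rho,\rho]\subset\R^{d-1}\times\R$. Write $p_k=(y_k,t_k)$ and $Q_k(t):=\{y:(y,t)\in Q_k\}$. We prove $\sum_{k<j}\ell_k\le\Gamma w$ by induction on $j$; the case $j=0$ is trivial. Suppose that it holds for some $j<N$. Since $0\in Q_{j+1}$, we have $\ell_j\le A|p_j|\le A(1+\Gamma)w$, and therefore
\[
w+\sum_{k\le j}\ell_k\le(1+A)(1+\Gamma)w\le\frac\rho4 .
\]
Thus $|p_k|\le\rho/4$ for $k\le j+1$. Put $\theta_k:=2\ell_k/\rho$ and $\lambda_k:=\prod_{i<k}(1-\theta_i)$. Then $\sum_{k\le j}\theta_k\le1/2$, so $\lambda_k\ge1/2$ for $k\le j+1$. For $k\le j$ and $y\in Q_{k+1}(t_{k+1})$,
\[
\bigl((1-\theta_k)y,\ t_k\bigr)=(1-\theta_k)\,(y,t_{k+1})+\theta_k\Bigl(0,\ t_{k+1}+\frac{t_k-t_{k+1}}{\theta_k}\Bigr).
\]
The last point lies on the segment, because its final coordinate has absolute value at most $\rho/4+\rho/2$. Hence $(1-\theta_k)Q_{k+1}(t_{k+1})\subseteq Q_{k+1}(t_k)$. The convex sets $\tilde Q_k:=\lambda_kQ_k(t_k)$ contain $0$ and $\tilde p_k:=\lambda_ky_k$, and they satisfy $\tilde Q_{k+1}\subseteq\lambda_kQ_{k+1}(t_k)\subseteq\tilde Q_k$. Consequently
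\[
\frac{\lambda_k\ell_k}A\overset{\eqref{eq:chain}}\le\dist_2(\tilde p_k,\tilde Q_{k+1})\le|\tilde p_{k+1}-\tilde p_k|\le\lambda_k\bigl(\ell_k+\theta_k|y_{k+1}|\bigr)\le2\lambda_k\ell_k .
\]
So $\tilde p_0,\dots,\tilde p_{j+1}$ form a $2A$-chain in $\R^{d-1}$ whose $k$th step has length at least $\ell_k/(2A)$. The lemma in dimension $d-1$ gives $\sum_{k\le j}\ell_k\le2A\Lambda(d-1,2A)|y_0|\le\Gamma w$. This proves \eqref{eq:short}.

\emph{Step 2: later points lie in a pointed cone.} Put $p_{N+1}:=z$. We claim that for each $k<N$ there is a unit vector $\nu_k$ with
\begin{equation}\label{eq:cone}
\ip{\nu_k}{p_j-p_k}\ge\gamma\,|p_j-p_k|\qquad(k<j\le N+1).
\end{equation}
These points $p_j$ lie in $Q_{k+1}$, so $|p_j-p_k|\ge\ell_k/A>0$. Translate so that $p_k=0$, and let $e_j:=p_j/|p_j|$. By separation, it suffices to show that the convex hull of the $e_j$ has no point of norm at most $\gamma$.

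Suppose that it has one. By Carath\'eodory's theorem, $|\sum_j\alpha_je_j|\le\gamma$ for some weights $\alpha_j\ge0$ with sum $1$, at most $d+1$ of them nonzero. There is an index $m$ with
\[
\alpha_m\ge\frac2\delta\Bigl(\gamma+\sum_{j<m}\alpha_j\Bigr).
\]
Otherwise, adding each nonzero weight would multiply the quantity in parentheses by less than $1+2/\delta$, and we would get $\gamma+1\le\gamma(1+2/\delta)^{d+1}=1$. The vector $v:=\sum_{j>m}(\alpha_j/\alpha_m)e_j$ then satisfies $|e_m+v|\le\delta/2$. In particular $v\ne0$, so $m\le N$.

The set $Q_m$ contains $p_m=\tau_1e_m$, where $\tau_1:=|p_m|$. It also contains $\tau_2v$ for some $\tau_2>0$, because a positive multiple of $v$ is a convex combination of the points $p_j$ with $j>m$. Put $\tau:=\tau_1\tau_2/(\tau_1+\tau_2)<\min\{\tau_1,\tau_2\}$. The point $c:=\tau(e_m+v)$ lies on the segment $[\tau_1e_m,\tau_2v]$ and has $|c|\le\delta\tau/2$. Both endpoints have norm at least $(1-\delta/2)\tau$, so they are at distance at least $\tau/2$ from $c$. Step~1, applied to the chain $p_k,\dots,p_m$ with $\rho=\tau/2$, now gives $\tau_1=|p_m-p_k|<\tau/2$. This contradiction proves \eqref{eq:cone}.

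\emph{Step 3: the length is controlled by the largest distance.} From now on let $z=0$, and put $\bar R:=\max_j|p_j|$. Fix a finite set $V$ of unit vectors such that every unit vector is within $\gamma/2$ of a member of $V$. Its cardinality $|V|$ depends only on $d$ and $\gamma$. For $v\in V$, the numbers
\[
H_k(v):=\min_{k\le j\le N+1}\ip v{p_j}\in[-\bar R,0]
\]
are nondecreasing in $k$. If $|v-\nu_k|\le\gamma/2$, then \eqref{eq:cone} gives $\ip v{p_j-p_k}\ge\gamma\ell_k/(2A)$ for all $j>k$, and hence $H_{k+1}(v)\ge H_k(v)+\gamma\ell_k/(2A)$. Summing over $k<N$ and $v\in V$,
\[
\sum_{k<N}\ell_k\le\frac{2A|V|}\gamma\,\bar R .
\]

\emph{Step 4: the largest distance is controlled by the initial one.} Label each nonzero $p_j$ by a member of $V$ within $\gamma/2$ of $p_j/|p_j|$. Note that $p_0\ne0$, since $\ell_0>0$. Suppose that $p_k$ and $p_j$, with $k<j\le N$, have the same label. Applying \eqref{eq:cone} to $p_{N+1}=0$ gives $\ip{\nu_k}{p_k}\le-\gamma|p_k|$, and so $\ip{\nu_k}{p_j}\le0$. Applying it to $p_j$ then gives $\gamma|p_j-p_k|\le|p_k|$. Thus every labeled point has norm at most $1+1/\gamma$ times that of the first point with its label.

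Also $|p_{j+1}|\le(1+A)|p_j|$ by \eqref{eq:chain}. Hence each new label multiplies the largest norm among the first occurrences by at most $(1+A)(1+1/\gamma)$. There are at most $|V|$ labels, so
\[
\bar R\le\bigl((1+A)(1+1/\gamma)\bigr)^{|V|}\,|p_0| .
\]
Together with Step~3, this defines $\Lambda(d,A)$ and completes the induction.\qed

\end{document}
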